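# Sharp variation and residual bounds for the Halpern method with adaptive anchoring parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptive Halpern iteration of He, Xu, Dong and Mei, as extended to CAT(0) spaces by Pinto and Pischke, for a nonexpansive map with a fixed point at distance $D$ from the anchor. We strengthen the known convergence theorem to the variational inequality $\sum_i d^3(x_{n_i},x_{n_{i+1}})\le 305D^3$, valid along every increasing sequence of indices. The exponent $3$ cannot be lowered, even for linear firmly nonexpansive maps on Hilbert spaces. Hence the worst-case number of $\varepsilon$-fluctuations has exact order $(D/\varepsilon)^3$ as $\varepsilon/D\to0$, and we get a rate of metastability whose number of iterations of the counterfunction has optimal order. We also determine the exact worst-case residual of the iteration at every step and for every Lipschitz constant $\rho\in[0,1]$. For $\rho=1$ it is $2D/(n+1)$, which answers a question of Pinto and Pischke. Finally, an implicit form of the Hilbert space rule retains an $O(1/n)$ residual in all hyperbolic spaces and converges strongly in uniformly smooth Banach spaces.

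**Keywords:** Halpern iteration; adaptive anchoring parameters; Hadamard spaces; variational inequalities; fluctuations; rates of metastability

**MSC2020 Classification:** 47J26; 47J25; 47H09; 65J15

## 1. Introduction

Let $X$ be a CAT(0) space, for example a Hilbert space, and let $T:X\to X$ be nonexpansive with a fixed point $p$. Given $x_0\in X$ and parameters $(\lambda_n)\subseteq[0,1]$, Halpern's iteration [8] with anchor $x_0$ is

$$x_{n+1}=\lambda_nx_0\oplus(1-\lambda_n)Tx_n,$$

where $\oplus$ denotes geodesic convex combination. We write $D:=d(x_0,p)$ throughout.

For $\lambda_n=1/(n+2)$, strong convergence was proved by Wittmann [24] in Hilbert spaces and by Saejung [20] in Hadamard spaces, that is, complete CAT(0) spaces. In Hilbert spaces, Lieder [16] found the tight residual bound $2D/(n+1)$ for this choice.

He, Xu, Dong and Mei [10] proposed to compute $\lambda_n$ from the current iterate. They proved strong convergence and Lieder's bound for their method in Hilbert spaces (see [9] for anchors different from the starting point). Responding to a problem from [6], Pinto and Pischke [18] carried the method over to CAT(0) spaces. Written in terms of distances, their iteration sets $x_{n+1}:=x_n$ if $Tx_n=x_n$, and otherwise

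$$x_{n+1}:=\frac{1}{\varphi_n+1}x_0\oplus\frac{\varphi_n}{\varphi_n+1}Tx_n,\qquad \varphi_n:=\frac{d^2(x_0,Tx_n)-d^2(x_0,x_n)}{d^2(x_n,Tx_n)}.\tag{$\mathrm{H_{adp}}$}$$

They showed that $(x_n)$ converges to a fixed point when $X$ is complete, and that

$$d(x_n,Tx_n)\le\frac{4D}{\varphi_{n-1}}\le\frac{8D}{n+1}\qquad(n\ge1).$$

They asked whether their residual estimate is optimal. They also gave a rate of metastability, that is, a bound in terms of $k\in\mathbb N$, $f:\mathbb N\to\mathbb N$ and a positive integer $b\ge D$ on some $n$ with

$$\forall i,j\in[n;n+f(n)]\ \left(d(x_i,x_j)\le\frac1{k+1}\right).\tag{M}$$

Here $[m;n]:=[m,n]\cap\mathbb N$.

Our first and main contribution is the variational inequality

$$\sum_i d^3(x_{n_i},x_{n_{i+1}})\le305D^3\qquad\text{for all }n_0\le n_1\le\cdots$$

for $(\mathrm{H_{adp}})$ in every CAT(0) space (Theorem 3.3). It implies the convergence theorems of [10, 18] and bounds the number of $\varepsilon$-fluctuations by $305(D/\varepsilon)^3$. In general a fluctuation bound is stronger information than a rate of metastability (see [1, 15]), and we know of no earlier one for this iteration, even in Hilbert spaces. It yields (M) for some

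$$n\le f_+^{(305b^3(k+1)^3)}(0),\qquad f_+(n):=n+f(n),$$

where the superscript denotes iteration. For $f(n)=n+1$, this is less than $2^{305b^3(k+1)^3}$. For the same $f$, the bound in [18, Theorem 3.11] is at least a tower of exponentials with height of order $b^4(k+1)^4$.

The proofs in [10, 18] distinguish whether $\sum\lambda_n$ converges. We instead follow Halpern's idea of comparing the iterates with Browder's approximants [5]. The two sequences need not have the same limit, as [10, Example 3.1] shows. The key point is that their distance is nevertheless square summable over blocks on which $\sum\lambda_n$ is of order one.

Our second contribution is that the exponent $3$ is optimal, and so are the cubic orders in the fluctuation and metastability bounds (Theorem 4.3). The examples are linear firmly nonexpansive maps on Hilbert spaces. For linear maps, the iteration with $\lambda_n=1/(n+2)$ produces the ergodic averages, and these have bounded *quadratic* variation by a theorem of Jones, Ostrovskii and Rosenblatt [11]. Adaptive anchoring thus raises the variation exponent.

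Third, if $T$ is $\rho$-Lipschitz with $\rho\in[0,1]$, we prove in CAT(0) spaces that

$$d(x_n,Tx_n)\le\frac{(1+\rho)D}{1+\sum_{k=0}^{n-1}\left(\frac2{1+\rho}\right)^k}.$$

Equality is attained for each $n$ and $\rho$ (Theorem 3.2 and Proposition 4.1). The case $\rho=1$ answers the question from [18]: the Hilbert space constant $2$ of [10] remains valid. For $\rho<1$, the unmodified iteration converges geometrically with worst-case factor $(1+\rho)/2$. Tran-Dinh, Anh and Tien [23] had pointed out the lack of a contractivity-dependent guarantee for this rule. Other Halpern schemes reach the better factor $\rho$ in Hilbert spaces [17, 23]. A related adaptive method was shown in [22] to converge geometrically for strongly monotone Lipschitz operators.

Fourth, in a Hilbert space $x_{n+1}$ is the point of the segment from $x_0$ to $Tx_n$ that is equidistant from $x_n$ and $Tx_n$. This description gives an implicit rule in every hyperbolic space. We show that its residual is at most $8D/(n+4)$ and that it converges strongly in uniformly smooth Banach spaces (Theorem 5.1). In normed spaces, such a residual bound is already known for optimal prescribed parameters [7] and for a different adaptive rule [3]. The point here is to obtain it, together with strong convergence, for an extension of the method of [10].

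Section 2 collects the geometric background and the comparison with Browder's approximants. Section 3 proves the upper bounds and Section 4 their optimality. Section 5 treats hyperbolic spaces.

## 2. Preliminaries and basic lemmas

A hyperbolic space in the sense of Kohlenbach [13] is a metric space with an operation $\lambda x\oplus(1-\lambda)y$, for $\lambda\in[0,1]$, such that

- (W1) $d(\lambda x\oplus(1-\lambda)y,z)\le\lambda d(x,z)+(1-\lambda)d(y,z)$,
- (W2) $d(\lambda x\oplus(1-\lambda)y,\lambda'x\oplus(1-\lambda')y)=|\lambda-\lambda'|d(x,y)$,
- (W3) $\lambda x\oplus(1-\lambda)y=(1-\lambda)y\oplus\lambda x$,
- (W4) $d(\lambda x\oplus(1-\lambda)y,\lambda z\oplus(1-\lambda)w)\le\lambda d(x,z)+(1-\lambda)d(y,w)$.

Convex subsets of normed spaces are examples. The point $\lambda x\oplus(1-\lambda)y$ lies at distance $(1-\lambda)d(x,y)$ from $x$ and $\lambda d(x,y)$ from $y$. By (W1) and induction, every Halpern sequence with anchor $x_0$ satisfies

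$$d(x_n,p)\le D,\qquad d(x_0,Tx_n)\le2D,\qquad d(x_m,x_n)\le 2D.\tag{1}$$

The CAT(0) spaces are the hyperbolic spaces in which

$$d^2(\lambda x\oplus(1-\lambda)y,z)\le\lambda d^2(x,z)+(1-\lambda)d^2(y,z)-\lambda(1-\lambda)d^2(x,y)\tag{CN}$$

always holds. In Hilbert spaces, (CN) is an identity. Every CAT(0) space also satisfies the metric Cauchy–Schwarz inequality (see [2])

$$d^2(x,v)+d^2(y,u)-d^2(x,u)-d^2(y,v)\le2d(x,y)d(u,v).\tag{CS}$$

The completion of a CAT(0) space is again CAT(0) [4, Corollary II.3.11].

We begin with a standard form of triangle comparison.

**Lemma 2.1.** *Let $X$ be a CAT(0) space, $u,y,y'\in X$ and $\mu,\nu\in[0,1]$. Put $x:=(1-\mu)u\oplus\mu y$ and $x':=(1-\nu)u\oplus\nu y'$. Then*

$$d^2(x,x')\le\mu\nu\,d^2(y,y')+(\mu-\nu)\left(\mu d^2(u,y)-\nu d^2(u,y')\right).$$

*Proof.* Two applications of (CN) give

$$\begin{aligned}d^2(x,x')&\le(1-\mu)\nu^2d^2(u,y')+\mu d^2(y,x')-\mu(1-\mu)d^2(u,y),\\ d^2(y,x')&\le(1-\nu)d^2(u,y)+\nu d^2(y,y')-\nu(1-\nu)d^2(u,y').\end{aligned}$$

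Insert the second inequality into the first. □

For the rest of this section, $X$ is a Hadamard space, $T$ is nonexpansive with fixed point $p$, and $(\lambda_n)\subseteq(0,1)$ is an arbitrary nonincreasing sequence. Put

$$\mu_n:=1-\lambda_n,\qquad S_nx:=\lambda_nx_0\oplus\mu_nTx.$$

By (W4), $S_n$ is a $\mu_n$-contraction. Its unique fixed point $z_n$ is Browder's approximant, and we set

$$g_n:=\mu_nd^2(x_0,Tz_n).$$

The next lemma is a version of the monotonicity argument of Halpern [8], which was transferred to CAT(0) spaces by Kirk [12] (see also [14]).

**Lemma 2.2.** *For $m\le n$, we have $d^2(x_0,z_n)\le g_n\le D^2$ and $d^2(z_m,z_n)\le g_n-g_m$.*

*Proof.* First, $d^2(x_0,z_n)=\mu_ng_n\le g_n$. Lemma 2.1 with $u=x_0$, $(\mu,y)=(1,p)$ and $(\nu,y')=(\mu_n,Tz_n)$ gives

$$d^2(p,z_n)\le\mu_nd^2(p,z_n)+\lambda_n(D^2-g_n),$$

so $g_n\le D^2$. The last claim is trivial if $\mu_m=\mu_n$. Otherwise, Lemma 2.1 and nonexpansivity give

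$$(1-\mu_m\mu_n)d^2(z_m,z_n)\le(\mu_n-\mu_m)(g_n-g_m),$$

and we use $1-\mu_m\mu_n\ge\mu_n-\mu_m>0$. □

The following comparison is the main tool of the paper. Its error term involves only the endpoints $m$ and $n$, however quickly the parameters decrease in between.

**Lemma 2.3.** *Let $x_{n+1}=S_nx_n$ for all $n$. Then for $m\le n$,*

$$d(x_n,z_n)\le\left(\prod_{k=m}^{n-1}\mu_k\right)d(x_m,z_m)+\sqrt{2(g_n-g_m)}.$$

*Proof.* Put $\delta:=\sqrt{g_n-g_m}$, $w_m:=z_m$ and $w_{k+1}:=S_kw_k$. Since $S_k$ is a $\mu_k$-contraction, it suffices to show $d^2(w_n,z_n)\le2\delta^2$.

If $\mu_m=\mu_n$, then $w_n=z_n$. Otherwise, define $0=\alpha_m\le\dots\le\alpha_n=1$ by

$$\frac1{\mu_k}=\frac{1-\alpha_k}{\mu_m}+\frac{\alpha_k}{\mu_n}.$$

For $x\in X$ and $\alpha\in[0,1]$, set

$$R(x,\alpha):=(1-\alpha)d^2(x,z_m)+\alpha\left(d^2(x,z_n)-\delta^2\right),\qquad P(x,\alpha):=\sqrt{\max\{R(x,\alpha),0\}}.$$

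We first show that

$$P(S_kx,\alpha_k)\le P(x,\alpha_k)\qquad(k\in[m;n]).\tag{2}$$

Let $G:=\mu_kd^2(x_0,Tx)$ and $l\in\{m,n\}$. By Lemma 2.1,

$$d^2(S_kx,z_l)\le\mu_k\mu_ld^2(x,z_l)+(\mu_k-\mu_l)(G-g_l).$$

Dividing by $\mu_k\mu_l$ and using $\mu_l\le1$ on the left, we get

$$\frac1{\mu_k}d^2(S_kx,z_l)\le d^2(x,z_l)+\left(\frac1{\mu_l}-\frac1{\mu_k}\right)(G-g_l).\tag{3}$$

By the choice of $\alpha_k$,

$$\omega:=(1-\alpha_k)\left(\frac1{\mu_m}-\frac1{\mu_k}\right)=\alpha_k\left(\frac1{\mu_k}-\frac1{\mu_n}\right)\le\frac{\alpha_k}{\mu_k}-\alpha_k.$$

Add the instances $l=m$ and $l=n$ of (3) with weights $1-\alpha_k$ and $\alpha_k$. The terms containing $G$ cancel, leaving

$$\frac{R(S_kx,\alpha_k)+\alpha_k\delta^2}{\mu_k}\le R(x,\alpha_k)+(\alpha_k+\omega)\delta^2\le R(x,\alpha_k)+\frac{\alpha_k\delta^2}{\mu_k}.$$

Thus $R(S_kx,\alpha_k)\le\mu_kR(x,\alpha_k)$, which implies (2).

Next we show that

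$$P(x,\alpha')\le P(x,\alpha)+(\alpha'-\alpha)\delta\qquad(0\le\alpha\le\alpha'\le1).\tag{4}$$

Write $R(x,\alpha)=A^2+\alpha\sigma$, where $A:=d(x,z_m)$ and $\sigma:=d^2(x,z_n)-\delta^2-A^2$. If $\sigma\le0$, then (4) is clear. If $\sigma>0$, then $A\le P(x,\alpha)$. Lemma 2.2 gives $d(x,z_n)\le A+\delta$, so $\sigma\le2A\delta$. Hence

$$R(x,\alpha')\le P^2(x,\alpha)+2(\alpha'-\alpha)\delta P(x,\alpha),$$

and (4) follows.

Together, (2) and (4) give

$$P(w_{k+1},\alpha_{k+1})\le P(w_k,\alpha_k)+(\alpha_{k+1}-\alpha_k)\delta\qquad(m\le k<n).$$

As $P(w_m,0)=0$, summation yields $P(w_n,1)\le\delta$. This means $d^2(w_n,z_n)\le2\delta^2$. □

## 3. Main results

In this section, $X$ is a CAT(0) space and $T:X\to X$ is $\rho$-Lipschitz for some $\rho\in[0,1]$, with fixed point $p$. The value $\rho=1$ covers all nonexpansive maps. Let $(x_n)$ be generated by $(\mathrm{H_{adp}})$, and write

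$$q:=\frac2{1+\rho},\qquad r_n:=d(x_n,Tx_n),\qquad c_n:=d(x_0,Tx_n).$$

If $r_n>0$, we also write $\lambda_n:=1/(\varphi_n+1)$, $\mu_n:=1-\lambda_n$ and $s_n:=\lambda_nc_n$.

We first need the basic properties of the parameters. For $\rho=1$, they are contained in the proof of [18, Lemma 3.1].

**Lemma 3.1.** *The iteration is well defined. Whenever $r_n>0$, we have $\varphi_n\ge\sum_{k=0}^nq^k$ and:*

1. *$d(x_n,x_{n+1})\le s_n$, with equality if $X$ is a Hilbert space;*
2. *if also $r_{n+1}>0$, then $\varphi_{n+1}\ge q\varphi_n+1$.*

*Proof.* If $r_0>0$, then $\varphi_0=1$. By induction, it therefore suffices to prove items 1 and 2 assuming $\varphi_n\ge1$.

For $\lambda\in[0,1]$, (CN) and the identity $d^2(x_0,x_n)=c_n^2-\varphi_nr_n^2$ give

$$d^2(x_n,\lambda x_0\oplus(1-\lambda)Tx_n)\le\lambda^2c_n^2+\left(1-\lambda(\varphi_n+1)\right)r_n^2,\tag{5}$$

with equality in Hilbert spaces. Taking $\lambda=\lambda_n$ proves item 1.

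It follows that $d(Tx_n,Tx_{n+1})\le\rho s_n$. Since $d(x_{n+1},Tx_n)=s_n$, we also get $r_{n+1}\le(1+\rho)s_n$. Using (CN) and $c_{n+1}^2=\varphi_{n+1}r_{n+1}^2+\mu_n^2c_n^2$, we find

$$\begin{aligned}r_{n+1}^2&\le\lambda_nc_{n+1}^2+\mu_n\rho^2s_n^2-\lambda_n\mu_nc_n^2\\&=\lambda_n\varphi_{n+1}r_{n+1}^2-\mu_n(1-\rho^2)s_n^2\\&\le\left(\lambda_n\varphi_{n+1}-\mu_n(q-1)\right)r_{n+1}^2,\end{aligned}$$

because $q-1=(1-\rho)/(1+\rho)$. Division by $\lambda_nr_{n+1}^2$ gives $\varphi_n+1\le\varphi_{n+1}-(q-1)\varphi_n$, which is item 2. □

This gives the rate of asymptotic regularity.

**Theorem 3.2.** *For every $n\in\mathbb N$ with $x_n\ne Tx_n$,*

$$d(x_n,Tx_n)\le\frac{2D}{\varphi_n+q-1}\le\frac{(1+\rho)D}{1+\sum_{k=0}^{n-1}q^k}.$$

*In particular, $d(x_n,Tx_n)\le2D/(n+1)$ for all $n\in\mathbb N$.*

*Proof.* Since $r_n\le(1+\rho)d(x_n,p)$, we have

$$(q-1)r_n^2\le(1-\rho^2)d^2(x_n,p)\le d^2(x_n,p)-d^2(Tx_n,p).$$

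The definition of $\varphi_n$ and (CS) now give

$$(\varphi_n+q-1)r_n^2\le d^2(x_0,Tx_n)-d^2(x_0,x_n)+d^2(x_n,p)-d^2(Tx_n,p)\le2r_nD.$$

Finally, $\varphi_n+q-1\ge q\left(1+\sum_{k=0}^{n-1}q^k\right)$ by Lemma 3.1. □

We come to the main theorem. Its proof uses only two properties of the adaptive rule: the parameters decrease, and $d(x_n,x_{n+1})\le2D\lambda_n$.

**Theorem 3.3.** *Let $X$ be a CAT(0) space, let $T:X\to X$ be nonexpansive with fixed point $p$, and let $(x_n)$ be generated by $(\mathrm{H_{adp}})$. For all $n_0\le n_1\le\dots\le n_K$,*

$$\sum_{i=0}^{K-1}d^3(x_{n_i},x_{n_{i+1}})\le305\,d^3(x_0,p).$$

*Proof.* We may assume that $X$ is complete, since $T$ extends nonexpansively to the completion. The sequence is constant once it reaches a fixed point. After truncating the indices there, we may assume that $N:=n_K\ge1$ and that $r_n>0$ for all $n<N$. By Lemma 3.1 and (1),

$$\tfrac12=\lambda_0\ge\dots\ge\lambda_{N-1}>0,\qquad d(x_n,x_{n+1})\le2D\lambda_n\quad(n<N).\tag{6}$$

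For $n\ge N$, redefine $\lambda_n:=\lambda_{N-1}$ and $x_{n+1}:=S_nx_n$. This leaves $x_0,\dots,x_N$ unchanged, and Lemmas 2.2 and 2.3 now apply.

Let $m_0:=0$, and let $m_{j+1}$ be the least $n>m_j$ with $\prod_{k=m_j}^{n-1}\mu_k\le1/2$. The blocks $I_j:=[m_j;m_{j+1}-1]$ partition $\mathbb N$. Minimality and $\mu_k\le e^{-\lambda_k}$ imply

$$\sum_{k=m_j}^{m_{j+1}-2}\lambda_k\le\ln2.\tag{7}$$

Put

$$E_j:=d(x_{m_j},z_{m_j}),\qquad F_j:=\max_{n\in I_j}d(x_n,z_n),\qquad\delta_j:=\sqrt{g_{m_{j+1}}-g_{m_j}}.$$

Lemma 2.2 gives $E_0^2+\sum_j\delta_j^2\le D^2$, and Lemma 2.3 gives

$$E_{j+1}\le\tfrac12E_j+\sqrt2\,\delta_j,\qquad F_j\le E_j+\sqrt2\,\delta_j.$$

By Minkowski's inequality, the $\ell^2$-norm $t$ of any finite initial segment of $(E_j)$ satisfies $t\le t/2+\sqrt2D$. Hence

$$\|(E_j)\|_2\le2\sqrt2D,\qquad\|(F_j)\|_2\le3\sqrt2D.$$

Let $j(n)$ be the index of the block containing $n$, and put $d_i:=d(x_{n_i},x_{n_{i+1}})$ and $C:=6\sqrt2+1$. By Lemma 2.2,

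$$d_i\le F_{j(n_i)}+F_{j(n_{i+1})}+\sqrt{g_{n_{i+1}}-g_{n_i}}.\tag{8}$$

Call $i$ *short* if $j(n_i)=j(n_{i+1})$, and *long* otherwise.

Each short index belonging to the block $I_j$ satisfies $d_i\le2F_j+\delta_j$ by (8). By (6) and (7), the sum of these $d_i$ is at most $2D\ln2$. Therefore

$$\sum_{i\text{ short}}d_i^3\le2D\ln2\sum_j(2F_j+\delta_j)^2\le(2\ln2)\,C^2D^3.$$

On the long indices, both $i\mapsto j(n_i)$ and $i\mapsto j(n_{i+1})$ are injective. So (8) and Minkowski's inequality give

$$\sum_{i\text{ long}}d_i^2\le\left(2\|(F_j)\|_2+D\right)^2\le C^2D^2.$$

Since $d_i\le2D$, the long indices contribute at most $2C^2D^3$ to the sum of cubes. It remains to note that $C^2<90$ and $180(1+\ln2)<305$. □

We say that a sequence *has $K$ $\varepsilon$-fluctuations* if there are indices $i_1<j_1\le i_2<j_2\le\dots\le i_K<j_K$ with $d(x_{i_l},x_{j_l})>\varepsilon$ for every $l$.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3:*

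1. *If $\varepsilon>0$ and $(x_n)$ has $K$ $\varepsilon$-fluctuations, then $K\le305(D/\varepsilon)^3$.*
2. *For every positive integer $b\ge D$, every $k\in\mathbb N$ and every $f:\mathbb N\to\mathbb N$, some $n\le f_+^{(305b^3(k+1)^3)}(0)$ satisfies (M).*
3. *If $X$ is complete, then $(x_n)$ converges to a fixed point of $T$.*

*Proof.* Item 1 is immediate from Theorem 3.3.

For item 2, let $K:=305b^3(k+1)^3$ and $n_l:=f_+^{(l)}(0)$. If (M) failed at each of $n_0,\dots,n_{K-1}$, every interval $[n_l;n_{l+1}]$ with $l<K$ would contain a $1/(k+1)$-fluctuation. The corresponding sum of cubes would exceed $305b^3$, contradicting Theorem 3.3.

For item 3, the sequence is Cauchy by item 1, and its limit is a fixed point by Theorem 3.2. □

## 4. Optimality of the bounds

The residual bound is already attained on the real line.

**Proposition 4.1.** *For every $n\in\mathbb N$ and $\rho\in[0,1]$, there are a $\rho$-Lipschitz map $T:\mathbb R\to\mathbb R$ and a fixed point $p>0$ such that, for $x_0=0$, both displayed inequalities in Theorem 3.2 are equalities.*

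*Proof.* Put

$$\xi_k:=\frac12\sum_{j=0}^{k-1}q^{-j},\qquad p:=\xi_n+\frac{q^{1-n}}2,\qquad Tx:=\min\{1+\rho x,\ p-\rho(x-p)\}.$$

From $(1-\rho)/2=1-1/q$ we get $1+\rho\xi_k=\xi_k+q^{-k}$. Also $(1+\rho)(p-\xi_n)=q^{-n}$, so the two affine functions agree at $\xi_n$. Thus $T$ equals the first on $(-\infty,\xi_n]$ and the second on $[\xi_n,\infty)$. In particular, $Tp=p$.

If $0\le x_k<Tx_k$, then $\varphi_k=(Tx_k+x_k)/(Tx_k-x_k)$ and $x_{k+1}=(x_k+Tx_k)/2$. By induction, $x_k=\xi_k$ for $k\le n$. Hence $r_n=q^{-n}$ and $\varphi_n=\sum_{k=0}^nq^k$. The claim follows since $2p=q^{1-n}\left(1+\sum_{k=0}^{n-1}q^k\right)$. □

For the variation bound, we use slow rotations in mutually orthogonal planes. In a Hilbert space, item 1 of Lemma 3.1 is an equality, so slow motion forces small anchoring parameters. A component of size $\varepsilon$ can therefore make about $1/\varepsilon$ turns before it is damped. A vector of bounded norm has room for about $1/\varepsilon^2$ such components.

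**Lemma 4.2.** *Let $\varepsilon_1,\varepsilon_2,\ldots\in(0,1/25]$ be a finite or infinite square summable sequence. Let $x_0:=(1,\varepsilon_1,\varepsilon_2,\dots)$ in the corresponding complex $\ell^2$-space, regarded as a real Hilbert space. There are a linear firmly nonexpansive map $T$ with $\operatorname{Fix}(T)=\{0\}$ and successive disjoint intervals of indices such that $(\mathrm{H_{adp}})$ has at least $1/(50\varepsilon_l)$ $\varepsilon_l$-fluctuations in the $l$-th interval.*

*Proof.* For integers $h\ge3$, let

$$\zeta_h:=\tfrac12\left(1+e^{2\pi\mathrm i/h}\right)=\cos(\pi/h)e^{\pi\mathrm i/h}.$$

Then $|\zeta_h|<1$ and $|1-\zeta_h|\le\pi/h$, and $\zeta_h^h\to-1$ as $h\to\infty$. We will take

$$T:=\operatorname{diag}(0,\zeta_{h_1},\zeta_{h_2},\dots).$$

This map has only the fixed point $0$, and it is firmly nonexpansive because $2T-I$ is unitary. We choose the $h_l$ successively, using the maps

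$$T_l:=\operatorname{diag}(0,\zeta_{h_1},\dots,\zeta_{h_l},1,1,\dots).$$

Let $\mathcal D$ be the set of diagonal operators of norm at most $1$ whose initial entry is $0$. For any operator in $\mathcal D$, the initial coordinate of $x_{n+1}$ is $\lambda_n>0$, by induction. So $r_n>0$ and $c_n\ge1$ for all $n$. Since no denominator vanishes, each $x_n$ depends continuously on the operator in $\mathcal D$, with respect to the operator norm.

Suppose that $h_1,\dots,h_{l-1}$ have been chosen. Put $\varepsilon:=\varepsilon_l$ and $J:=\lfloor1/(25\varepsilon)\rfloor\ge1/(50\varepsilon)$. Let $A:=\operatorname{diag}(0,\zeta_{h_1},\dots,\zeta_{h_{l-1}})$ and $\gamma:=\|A\|<1$. Fix $N$ beyond all earlier intervals and so large that

$$\frac{4\|x_0\|}{(1-\gamma)(N+2)}\le\frac1{25}.$$

Consider the iteration for $T_l$ with a trial value $h_l=h$. It has the form $x_n=(v_n,w_n,\varepsilon_{l+1},\dots)$, where $v_n\in\mathbb C^l$, $w_n\in\mathbb C$ and

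$$v_{n+1}=\lambda_nv_0+\mu_nAv_n,\qquad w_{n+1}=\lambda_n\varepsilon+\mu_n\zeta_hw_n.$$

In particular, $\|v_n\|\le\|x_0\|$ and $|w_n|\le\varepsilon$. As $(\lambda_n)$ decreases,

$$\|v_{n+2}-v_{n+1}\|\le\gamma\|v_{n+1}-v_n\|+2\|x_0\|(\lambda_n-\lambda_{n+1}).$$

Lemma 3.1 and (1) give $\|v_{N+1}-v_N\|\le2\|x_0\|\lambda_N$ and $\lambda_N\le1/(N+2)$. Summing, we obtain for every $h$ that

$$\sum_{n\ge N}\|v_{n+1}-v_n\|\le\frac{4\|x_0\|\lambda_N}{1-\gamma}\le\frac1{25}.$$

For the new coordinate we have

$$|w_{n+1}-\zeta_hw_n|\le2\varepsilon\lambda_n.\tag{9}$$

The equality in item 1 of Lemma 3.1, together with $c_n\ge1$, now yields

$$\lambda_n\le\|x_{n+1}-x_n\|\le\|v_{n+1}-v_n\|+2\varepsilon\lambda_n+\frac{\pi\varepsilon}h.$$

Thus $\Lambda:=\sum_{n=N}^{N+Jh-1}\lambda_n$ satisfies

$$\frac{23}{25}\Lambda\le\frac1{25}+\pi\varepsilon J\le\frac{1+\pi}{25},$$

so $\Lambda<1/5$. Iterating (9) gives

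$$|w_{N+jh}-\zeta_h^{jh}w_N|\le2\varepsilon/5\qquad(0\le j\le J).$$

Now let $h\to\infty$ with $N$ and $J$ fixed. Then $\zeta_h^{jh}\to(-1)^j$. Also $w_N\to\varepsilon$ by continuity, since this coordinate is constant in the iteration for $T_{l-1}$. For all large $h$, we therefore have $|w_{N+jh}-(-1)^j\varepsilon|<\varepsilon/2$ for $0\le j\le J$, and hence

$$\|x_{N+(j+1)h}-x_{N+jh}\|>\varepsilon\qquad(0\le j<J).\tag{10}$$

Choose $h_l$ to be such an $h$. By continuity, there is $\eta_l>0$ such that the finitely many strict inequalities (10) hold for every operator in $\mathcal D$ within distance $\eta_l$ of $T_l$. At each later stage $l'$, we additionally require $\pi/h_{l'}\le\min_{l<l'}\eta_l$. Then $\|T-T_l\|\le\eta_l$ for every $l$, so the inequalities from all stages hold for $T$. □

**Theorem 4.3.** *The following hold for $(\mathrm{H_{adp}})$, in each case with a linear firmly nonexpansive map whose only fixed point is $0$.*

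1. *There is a single example in $\ell^2$ with indices $n_0<n_1<\cdots$ such that $\sum_i\|x_{n_i}-x_{n_{i+1}}\|^\beta=\infty$ for every $\beta\in(0,3)$.*
2. *Whenever $0<\varepsilon\le b/50$, there is a finite-dimensional Euclidean example with $D\le b$ and at least $(b/\varepsilon)^3/400$ $\varepsilon$-fluctuations.*
3. *Let $b,k\in\mathbb N$ satisfy $b(k+1)\ge50$. There are a finite-dimensional Euclidean example with $D\le b$ and a function $f$ such that no $n\le f_+^{(M)}(0)$ satisfies (M) when $M<b^3(k+1)^3/400$.*

*Proof.* For item 1, apply Lemma 4.2 with $\varepsilon_l:=1/(50\sqrt l\,\ln(l+1))$, and let $(n_i)$ enumerate the endpoints of the resulting fluctuations. The sum is at least $\frac1{50}\sum_l\varepsilon_l^{\beta-1}=\infty$.

For item 2, put $\varepsilon':=2\varepsilon/b\le1/25$ and apply Lemma 4.2 to $\lceil(\varepsilon')^{-2}\rceil$ copies of $\varepsilon'$. Then $\|x_0\|\le2$, and there are at least $(\varepsilon')^{-3}/50$ $\varepsilon'$-fluctuations. Multiplying $x_0$ by $b/2$ leaves every $\varphi_n$ unchanged and scales the whole sequence. This proves the claim.

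For item 3, take the example from item 2 with $\varepsilon=1/(k+1)$. Denote its fluctuations by $(i_l,j_l)$ for $1\le l\le K$, where $K\ge b^3(k+1)^3/400$, and put $i_{K+1}:=j_K$. For $n\le i_K$, let $l$ be least with $n\le i_l$ and set $f(n):=i_{l+1}-n$. For $n>i_K$, set $f(n):=0$. Then (M) fails for every $n\le i_K$, and $f_+^{(K-1)}(0)=i_K$. □

The dimension in items 2 and 3 grows with the required accuracy. We make no optimality claim for these bounds in a fixed finite dimension.

## 5. An extension to hyperbolic spaces

Now let $X$ be any hyperbolic space. As before, put $x_{n+1}:=x_n$ if $Tx_n=x_n$. Otherwise, take a Halpern step with parameter

$$\lambda_n:=\min\left\{\lambda\in[0,1]\;\middle|\;d(x_n,\lambda x_0\oplus(1-\lambda)Tx_n)\le\lambda d(x_0,Tx_n)\right\}.\tag{$\mathrm{H_{eq}}$}$$

This scalar problem requires no further evaluation of $T$. By the equality case of (5), the rule coincides with $(\mathrm{H_{adp}})$ in Hilbert spaces. In other CAT(0) spaces the two rules may differ.

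We use the following result of Shioji and Takahashi [21], combined with Reich's theorem on Browder's approximants [19]. Let $T$ be a nonexpansive self-map, with a fixed point, of a closed convex subset of a uniformly smooth Banach space. Then Halpern's iteration converges in norm to a fixed point provided that

$$\lambda_n\to0,\qquad\sum\lambda_n=\infty,\qquad\sum|\lambda_{n+1}-\lambda_n|<\infty.\tag{11}$$

**Theorem 5.1.** *Let $X$ be a hyperbolic space and let $T:X\to X$ be nonexpansive with fixed point $p$. Then $(\mathrm{H_{eq}})$ is well defined and*

$$d(x_n,Tx_n)\le\frac{8D}{n+4}\qquad(n\in\mathbb N).$$

*If $X$ is a closed convex subset of a uniformly smooth Banach space, with its usual convex combinations, then $(x_n)$ converges in norm to a fixed point of $T$.*

*Proof.* We keep the notation $r_n$, $c_n$, $\mu_n=1-\lambda_n$ and $s_n=\lambda_nc_n$. Only indices before a fixed point is reached need to be considered. Clearly $\lambda_0=1/2$.

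Suppose that $\lambda_n\le1/2$ is defined. Then $d(x_n,x_{n+1})\le s_n$, and so

$$0<r_n\le2s_n,\qquad0<c_n-s_n\le c_{n+1}\le c_n+s_n.$$

For $0\le\lambda\le\lambda_n$, (W4) and (W2) give

$$d(x_{n+1},\lambda x_0\oplus(1-\lambda)Tx_{n+1})\le\mu_ns_n+(\lambda_n-\lambda)c_{n+1}.$$

The right-hand side equals $\lambda c_{n+1}$ at

$$\lambda^*:=\lambda_n\frac{c_{n+1}+c_n-s_n}{2c_{n+1}}\in(0,\lambda_n].$$

The set defining $\lambda_{n+1}$ is therefore nonempty, and it is closed by (W2). So $\lambda_{n+1}$ exists and $\lambda_{n+1}\le\lambda^*\le\lambda_n$.

Using $c_n\le2D$ and $c_n+s_n-c_{n+1}\ge0$, we deduce

$$\frac{s_n}{s_{n+1}}\ge\frac{2c_n}{c_{n+1}+c_n-s_n}\ge1+\frac{c_n+s_n-c_{n+1}}{2D+c_{n+1}}.$$

Rearranging gives

$$\frac{2D+c_{n+1}}{s_{n+1}}\ge\frac{2D+c_n}{s_n}+1.$$

Since $(2D+c_0)/s_0\ge4$, it follows that $s_n\le4D/(n+4)$. This proves the residual bound.

For convergence, we may assume that no iterate is a fixed point. If $\sum\lambda_n<\infty$, then $\sum d(x_n,x_{n+1})\le2D\sum\lambda_n<\infty$. So the sequence converges, and its limit is a fixed point by the residual bound.

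Suppose instead that $\sum\lambda_n=\infty$. As $r_n\le2s_n\le c_n$, we have

$$0<c_0\le c_n+d(x_n,x_0)\le2c_n+r_n\le3c_n.$$

Hence $\lambda_n\le3s_n/c_0\to0$. Since $(\lambda_n)$ is nonincreasing, (11) holds and the quoted theorem applies. □
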